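\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ran}{ran}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\K}{\bm K}
\newcommand{\al}{\bm\alpha}
\newcommand{\fz}{f_{\bm z,\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Krein}{Kre\u{\i}n}

\begin{document}

\title{\bf Analysis of \Krein{} Support Vector Machines:\\ Positive Decomposition, Generalization, and Optimal Learning Rates}
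\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the \Krein{} support vector machine (SVM) and \Krein{} ridge regression, which learn with an indefinite kernel by flipping the negative eigenvalues of the kernel matrix. For every bounded symmetric kernel, sample size $m$ and regularization parameter $\lambda$, we determine the worst-case generalization error for convex Lipschitz losses up to an absolute constant. It is $\gamma_m/(m\lambda)$, where $\gamma_m$ measures the best positive decomposition of the kernel on $m$ points. Consequently, the \Krein{} SVM obeys the generalization bound of an ordinary SVM if and only if the kernel is a difference of two bounded positive definite kernels. We then prove consistency and learning rates without assuming that a reproducing kernel \Krein{} space exists. The rates contain no logarithmic factors and are optimal among all kernel expansions on the sample. In the worst case they are strictly slower than for positive definite kernels, and this already happens for the Delta-Gauss, log and TL1 kernels.
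\end{abstract}

\section{Introduction}

Many similarity measures used in kernel methods are symmetric but not positive definite (PD) \cite{ST15}. Examples are the \textit{tanh}, \textit{log} and \textit{TL1} kernels, and the Delta-Gauss kernel, which is a difference of two Gaussians. A kernel that can be written as a difference $k=k_+-k_-$ of PD kernels has a reproducing kernel \Krein{} space (RKKS) \cite{Sch64}. This space takes the place of the reproducing kernel Hilbert space (RKHS) in the usual framework for indefinite learning \cite{OMCS04}.

The standard convex algorithms never compute $k_\pm$. They replace the kernel matrix $\K$ by $|\K|=(\K^2)^{1/2}$ \cite{GHBO99}, train an ordinary kernel machine, and predict at new points through a linear transformation \cite{CGG09}. The \Krein{} SVM of Loosli, Canu and Ong \cite{LCO16}, which was derived by stabilization, has this form. So does \Krein{} ridge regression with one regularization parameter \cite{OG19}.

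Liu, Shi, Huang, Yang and Suykens \cite{LSH20} began the study of learning rates in RKKS. They suggest that the \Krein{} SVM should converge like an ordinary SVM, since it is trained with a positive semidefinite matrix. They also point out that their analysis only reaches kernels that have a RKKS, a property that is difficult to decide. This raises two questions: do these algorithms learn as well as in RKHS, and what does the existence of a RKKS contribute? Earlier results do not answer them, for two reasons. First, the Rademacher bounds of \cite{OMCS04,OG18} concern balls defined by a fixed decomposition $k_+-k_-$. The matrix $|\K|$ is not the kernel matrix of $k_++k_-$, and does not control it. For the Delta-Gauss kernel at one point, for instance, $|\K|=0$ although $k(x_1,\cdot)\neq0$. Second, the sharpest analyses for indefinite kernels \cite{Wu13,GS19,MSG22} treat least squares with a penalty on the coefficients. They assume a Mercer-type bound on the eigenfunctions, which can fail even in RKKS.

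In this paper we answer both questions for all bounded kernels. Our main theorem gives the exact order of the worst-case generalization error, kernel by kernel. It shows that a bounded positive decomposition, the standing hypothesis of \cite{LSH20}, is \emph{necessary and sufficient} for the \Krein{} SVM to satisfy the classical $1/(m\lambda)$ bound. Earlier criteria for a positive decomposition are analytic \cite{Sch64,LHCS20,DMOS23}, whereas this one is statistical. For consistency, on the other hand, no decomposition is needed. We also obtain the optimal learning rates. They agree with the RKHS rates under the Mercer-type bound. Without it they are slower, and neither the existence of a RKKS nor a different choice of coefficients repairs the loss. We know of no earlier consistency theorem or learning rate for the \Krein{} SVM.

Section~\ref{sec:pre} introduces the quantities that govern the analysis, and Section~\ref{sec:main} states the results. Section~\ref{sec:sol} describes the solution of the learning problem. Section~\ref{sec:proof} proves the upper bounds, Section~\ref{sec:ex} treats specific kernels, and Section~\ref{sec:con} concludes. The general lower bounds are proved in the appendices.

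\section{Preliminaries}\label{sec:pre}

Let $X$ be a separable metric space, and let $k:X\times X\to\R$ be symmetric and Borel measurable with $0<\kappa:=\sup|k|<\infty$. Throughout, $m\ge2$, and $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\tr}$ for the trace norm. A scalar added to an operator means that multiple of the identity, and $\sgn0=0$.

A \emph{bounded positive decomposition} of $k$ is a representation $k=k_+-k_-$ with bounded PD kernels $k_\pm$. We use the following finite version.

\begin{definition}[decomposition constant]
For a finite set $F\subseteq X$, let $\gamma(F)$ be the infimum of $\max_{x\in F}\{k_+(x,x)+k_-(x,x)\}$ over PD kernels $k_\pm$ on $F$ such that $k=k_+-k_-$ on $F\times F$. Put $\gamma_m:=\sup_{|F|\le m}\gamma(F)$.
\end{definition}

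The next facts are variants of standard properties of the factorization norm, see e.g.\ \cite{LSS08}. Appendix~\ref{app:gamma} contains the proofs.

\begin{proposition}\label{prop:gamma}
i) We have $\kappa\le\gamma_m\le\kappa\sqrt m$, and $\gamma_m=\kappa$ if $k$ is PD.\\
ii) The kernel has a bounded positive decomposition if and only if $\sup_m\gamma_m<\infty$.\\
iii) Every finite set $F$, with kernel matrix $\K_F$, carries a probability vector $\nu\ge1/(2|F|)$ such that $\|\bm W^{1/2}\K_F\bm W^{1/2}\|_{\tr}\ge\gamma(F)/2$, where $\bm W=\operatorname{diag}(\nu)$.\\
iv) The kernel matrix of any $2m$ points can be written as $\bm U\bm V^\top$, where the rows of $\bm U$ have norm at most $1$ and the rows of $\bm V$ have norm at most $6\gamma_m$.
\end{proposition}

Let $\rho_X$ be a Borel probability measure on $X$, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\rho_X}$. Put $k_x:=k(x,\cdot)$. The integral operator $(Lg)(x):=\ip{k_x}{g}$ is self-adjoint and Hilbert--Schmidt, and $\E[k_x\otimes k_x]=L^2$. Let $\sigma_j$ be its nonzero eigenvalues, of either sign, and $\phi_j$ the corresponding orthonormal eigenfunctions. We define
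\[
\|f\|_{k,\rho}:=\big\||L|^{-1/2}f\big\|,\qquad \cN(t):=\sum_j\frac{\sigma_j^2}{(|\sigma_j|+t)^2}=\E\big\|(|L|+t)^{-1}k_x\big\|^2,
\]
with $\|f\|_{k,\rho}=\infty$ outside the range of $|L|^{1/2}$. For a Mercer kernel and a measure of full support, $\|f\|_{k,\rho}$ is the RKHS norm. The function $\cN$ is an effective dimension that is finite even if $L$ is not of trace class.

\begin{definition}[resolved scale]\label{def:res}
A number $t>0$ is \emph{resolved} at sample size $m$ if $\kappa\le mt$ and $\ip{k_x}{(|L|+t)^{-1}k_x}\le mt$ for almost every $x$.
\end{definition}

Every number above a resolved scale is resolved. The scale $\kappa/\sqrt m$ is always resolved, because $\|k_x\|\le\kappa$.

\section{Problem Setting and Main Results}\label{sec:main}

\subsection{Problem setting}

Let $\bm z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times Y$, where $Y\subseteq\R$. Let $\rho_X$ be its marginal and $\K=[k(x_i,x_j)]_{i,j=1}^m$. For $\al\in\R^m$ put $f_{\al}:=\sum_i\alpha_ik_{x_i}$. A \emph{kernel expansion} is an estimator of the form $f_{\al}$, with $\al$ chosen in any way. All estimators in \cite{LSH20} are kernel expansions.

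For a measurable loss $\ell\ge0$ with $\E\ell(y,0)<\infty$, let $\cE(f)=\E\ell(y,f(x))$ and $\cE_{\bm z}(f)=\frac1m\sum_i\ell(y_i,f(x_i))$. Let $\cE^*$ be the infimum of $\cE$ over all measurable functions. We call $\ell$ \emph{Lipschitz} if every $\ell(y,\cdot)$ is $1$-Lipschitz. The estimator that we study is
\begin{equation}\label{eq:est}
\fz:=f_{\al_{\bm z,\lambda}},\qquad \al_{\bm z,\lambda}:=\argmin_{\al\in\ran\K}\Big\{\cE_{\bm z}(f_{\al})+\lambda\,\al^\top|\K|\al\Big\},
\end{equation}
where $\ell(y,\cdot)$ is convex. The hinge loss $(1-yu)_+$ with $Y=\{\pm1\}$ gives the \Krein{} SVM without offset, and the squared loss gives \Krein{} ridge regression. Let $V(\bm z,\lambda)$ be the minimal value in \eqref{eq:est}. The \emph{generalization error} is the amount by which the risk exceeds this value:
\[
\Delta_\rho(m,\lambda):=\E\big[\cE(\fz)-V(\bm z,\lambda)\big].
\]
For a PD kernel and a convex Lipschitz loss, the classical bound is $\Delta_\rho(m,\lambda)\le C\kappa/(m\lambda)$ \cite{BE02,Zha03}.

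\subsection{Main results}

Our first result needs no further assumption on $k$ or $\rho$.

\begin{theorem}[generalization error]\label{thm:gen}
i) For every $\rho$, every $\lambda>0$ and every Lipschitz loss,
\begin{equation}\label{eq:unif}
\E\sup_{\al\in\R^m}\Big\{\cE(f_{\al})-\cE_{\bm z}(f_{\al})-\lambda\,\al^\top\big(|\K|+12\gamma_m\big)\al\Big\}\le\frac{72\,\gamma_m}{m\lambda}.
\end{equation}
If the loss is also convex, then $\Delta_\rho(m,\lambda)\le75\gamma_m/(m\lambda)$.\\
ii) This order is exact for every kernel. For the hinge loss and $\lambda\ge\kappa\sqrt{\log(24m)/(2m)}$, and for the absolute loss with $Y=\R$ and all $\lambda>0$,
\[
\frac1{400}\,\frac{\gamma_m}{m\lambda}\ \le\ \sup_\rho\Delta_\rho(m,\lambda)\ \le\ 75\,\frac{\gamma_m}{m\lambda}.
\]
\end{theorem}

\begin{corollary}[link to RKKS]\label{cor:iff}
For the \Krein{} SVM, the following are equivalent.\\
a) The kernel has a bounded positive decomposition.\\
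b) There is a constant $C_k$ such that $\Delta_\rho(m,\lambda)\le C_k/(m\lambda)$ for all $\rho$, $m$ and $\lambda$.\\
c) For each fixed $\rho$, we have $\Delta_\rho(m,\kappa)=O(1/m)$.
\end{corollary}

\noindent{\bf Remark:} The algorithm profits from the best decomposition of $k$ without knowing any decomposition. Since \eqref{eq:unif} is uniform in $\al$, it also applies to every stationary point of a non-convex or stabilization problem, whether or not that point is unique.

To state learning rates, we describe the pair $(k,\rho)$ by a few exponents.

\begin{assumption}[embedding]\label{ass:emb}
For some $\theta\in[1,2]$ and $\kappa_\theta\ge\kappa$, we have $\sum_j|\sigma_j|^\theta\phi_j(x)^2\le\kappa_\theta^\theta$ almost everywhere.
\end{assumption}

\noindent{\bf Remark:} This \emph{always} holds with $\theta=2$ and $\kappa_2=\kappa$, since the sum is then $\|k_x\|^2$. The case $\theta=1$ holds for Mercer kernels, and is the hypothesis of \cite{Wu13,GS19,MSG22}. For PD kernels the same condition is used with $\theta\le1$ \cite{FS20}. Since $|\sigma|+t\ge|\sigma|^{2-\theta}t^{\theta-1}$, the assumption gives $\ip{k_x}{(|L|+t)^{-1}k_x}\le\kappa_\theta^\theta t^{1-\theta}$. Hence
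\begin{equation}\label{eq:scale}
t=\kappa_\theta\,m^{-1/\theta}\quad\text{is resolved.}
\end{equation}

\begin{assumption}[regularization error]\label{ass:reg}
For some $\beta\in(0,1]$ and all $\lambda>0$,
\[
D(\lambda):=\inf_f\big\{\cE(f)-\cE^*+\lambda\|f\|_{k,\rho}^2\big\}\le C_0\lambda^\beta .
\]
\end{assumption}

\begin{theorem}[Lipschitz losses]\label{thm:lip}
Let the loss be convex and Lipschitz.\\
i) If $\lambda_m\to0$ and $m\lambda_m/\gamma_m\to\infty$, then $\E\,\cE(f_{\bm z,\lambda_m})$ converges to $\inf\{\cE(f):f\in\overline{\ran L}\}$. Almost surely, no kernel expansion has a risk below this limit. The limit is $\cE^*$ if $L$ is injective.\\
ii) If $t$ is resolved, then for all $\lambda>0$,
\[
\E\,\cE(\fz)-\cE^*\le C\big(D(\lambda)+t/\lambda\big).
\]
Under Assumptions~\ref{ass:emb} and~\ref{ass:reg}, the choice $\lambda=m^{-\frac1{\theta(1+\beta)}}$ gives the bound $C(C_0+\kappa_\theta)\,m^{-\frac\beta{\theta(1+\beta)}}$.
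\end{theorem}

By Proposition~\ref{prop:gamma}, the second condition in i) holds for every kernel if $\sqrt m\,\lambda_m\to\infty$. With a bounded positive decomposition, $m\lambda_m\to\infty$ suffices.

For the squared loss, let $f_\rho(x)=\E[y\mid x]$, and let $\pi_M$ be the projection of $\R$ onto $[-M,M]$.

\begin{assumption}[regularity and capacity]\label{ass:ls}
For some $r\in(0,1]$ and $p\in(0,\theta]$, we have $f_\rho=|L|^rg$ with $\|g\|\le C_1$, and $\cN(t)\le C_2t^{-p}$ for all $t>0$.
\end{assumption}

\begin{theorem}[least squares]\label{thm:ls}
Let the loss be squared and $|y|\le M$. If $\lambda$ is resolved, then
\begin{equation}\label{eq:ls}
\E\|\pi_M(\fz)-f_\rho\|^2\le C\Big\{\lambda^2\big\|(|L|+\lambda)^{-1}f_\rho\big\|^2+\frac{M^2\cN(\lambda)}m\Big\}.
\end{equation}
Under Assumptions~\ref{ass:emb} and~\ref{ass:ls}, the choice $\lambda=\kappa_\theta m^{-1/\max\{2r+p,\theta\}}$ gives
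\[
\E\|\pi_M(\fz)-f_\rho\|^2\le\widetilde C\,m^{-\Theta},\qquad \Theta=\min\Big\{\frac{2r}{2r+p},\ \frac{2r}\theta\Big\},
\]
where $\widetilde C$ depends only on $M$ and the constants in the assumptions.
\end{theorem}

Neither exponent can be improved by any kernel expansion, even one that knows $\rho_X$.

\begin{theorem}[optimality]\label{thm:low}
Fix $m$ and the exponents $\theta,\beta,r,p$. Consider pairs $(k,\rho)$ on finite sets with $|y|\le1$, and require the constants $\kappa_\theta,C_0,C_1,C_2$ to be at most $48$.\\
i) For the hinge loss, some pair satisfies Assumptions~\ref{ass:emb} and~\ref{ass:reg} and has $\E\,\cE(\hat f)-\cE^*\ge\frac1{64}m^{-\frac\beta{\theta(1+\beta)}}$ for every kernel expansion $\hat f$.\\
ii) Some noise-free pair satisfies Assumptions~\ref{ass:emb} and~\ref{ass:ls} and has $\E\|\pi_1(\hat f)-f_\rho\|^2\ge\frac18m^{-2r/\theta}$ for every kernel expansion $\hat f$.\\
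iii) For every estimator $\hat f$, some pair satisfies Assumptions~\ref{ass:emb} and~\ref{ass:ls} and has $\E\|\hat f-f_\rho\|^2\ge c_{r,p}\,m^{-2r/(2r+p)}$, where $c_{r,p}>0$.\\
The kernels in i) and ii) have rank at most $3$ and decomposition constants at most $5$.
\end{theorem}

\noindent{\bf Remark:} Table~\ref{tab} collects the rates.\\
\textit{i}) For $\theta=1$ we recover the capacity-independent SVM rate of \cite{Zha03} and, when $2r+p\ge1$, the least squares rate of \cite{CDV07}. In this case the suggestion of \cite{LSH20} is correct for these two rates.\\
\textit{ii}) In general it is not. For $\theta=2$ the SVM exponent is halved. For least squares with $r=1/2$, the RKHS rate $m^{-1/(1+p)}$ approaches $m^{-1}$ as $p\to0$. In a RKKS the optimal rate stays at $m^{-1/2}$, however fast the eigenvalues decay.

\begin{table}[t]
\centering
\caption{Optimal learning rates of kernel expansions. All are attained by \eqref{eq:est}, with projection for least squares.}\label{tab}
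\begin{tabular}{lcc}
\toprule
setting & hinge loss & squared loss\\
\midrule
Mercer-type bound ($\theta=1$) & $m^{-\beta/(1+\beta)}$ & $m^{-2r/\max\{2r+p,1\}}$\\
bounded positive decomposition & $m^{-\beta/(2+2\beta)}$ & $m^{-2r/\max\{2r+p,2\}}$ \ ($p\le1$)\\
any bounded symmetric kernel & $m^{-\beta/(2+2\beta)}$ & $m^{-2r/\max\{2r+p,2\}}$ \ ($p\le2$)\\
\bottomrule
\end{tabular}
\end{table}

\section{Solution to the Regularized Problem}\label{sec:sol}

The objective in \eqref{eq:est} is strongly convex on $\ran\K$ and is unchanged by adding an element of $\ker\K$. So $\al_{\bm z,\lambda}$ is well defined and minimizes the objective over all of $\R^m$. The substitution $\al=\sgn(\K)\widetilde{\al}$ turns \eqref{eq:est} into the ordinary kernel machine with matrix $|\K|$. It turns the prediction at $x$ into $[k(x,x_i)]_i^\top\sgn(\K)\widetilde{\al}$. This is the algorithm described in \cite{CGG09,OG19}.

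\begin{proposition}\label{prop:sol}
For a convex Lipschitz loss, $\|\al_{\bm z,\lambda}\|_2^2\le1/(4m\lambda^2)$. For the squared loss, $\al_{\bm z,\lambda}=\sgn(\K)(|\K|+m\lambda)^{-1}\bm y$.
\end{proposition}

\begin{proof}
The optimality condition is $\frac1m\K\bm\xi+2\lambda|\K|\al=0$, where $\xi_i$ is a subgradient of $\ell(y_i,\cdot)$ at $(\K\al)_i$. On $\ran\K$ this says $\al=-\sgn(\K)\bm\xi/(2m\lambda)$. For a Lipschitz loss $|\xi_i|\le1$, and for the squared loss $\bm\xi=2(\K\al-\bm y)$.
\end{proof}

\section{Framework of Proofs}\label{sec:proof}

In this section, $(x_i,y_i)$ for $i>m$ are further independent draws from $\rho$. We use the ridge identity
\begin{equation}\label{eq:ridge}
\bm b^\top(\bm B^\top\bm B+s^2)^{-1}\bm b=\min_{\bm c}\big\{\|\bm c\|_2^2+s^{-2}\|\bm b-\bm B^\top\bm c\|_2^2\big\},\qquad s>0 .
\end{equation}

\subsection{Error Decomposition}

For any $f\in L^2_{\rho_X}$,
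\begin{equation}\label{eq:dec}
\E\,\cE(\fz)-\cE^*=\Delta_\rho(m,\lambda)+\big\{\E V(\bm z,\lambda)-\cE(f)\big\}+\big\{\cE(f)-\cE^*\big\}.
\end{equation}
The first term is the sample error. It is difficult because each entry of $|\K|$ depends on the whole sample. The second term is the hypothesis error. In a RKHS it is bounded by projecting $f$ onto the span of the $k_{x_i}$, which preserves the values $f(x_i)$. For an indefinite kernel, such an interpolant need not exist.

\subsection{Bound Hypothesis Error}

Fix a resolved scale $t$ and put
\[
\tau=mt,\qquad A=|L|+t,\qquad J=\sgn L,\qquad \psi_x=A^{-1/2}k_x,\qquad \psi_i=\psi_{x_i},\qquad R_j=\Big(\tau+\sum_{i\le j}\psi_i\otimes\psi_i\Big)^{-1}.
\]
Then $\|\psi_x\|^2\le\tau$ almost surely. The covariance $\Sigma:=\E[\psi_x\otimes\psi_x]=L^2A^{-1}$ satisfies $\Sigma+t\succeq\frac34A$, because $u^2+ut+t^2\ge\frac34(u+t)^2$.

We split the kernel into two symmetric parts, $k=k^0+k^1$, where $k^0(x,x'):=\ip{\psi_x}{J\psi_{x'}}$. Since $k^0(x,\cdot)=|L|A^{-1}k_x$, we have
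\begin{equation}\label{eq:k1}
k^1(x,\cdot)=tA^{-1}k_x,\qquad \|k^1(x,\cdot)\|^2\le t\|\psi_x\|^2\le t\tau\quad\text{almost surely.}
\end{equation}

The weights in the next lemma are the ridge quadrature weights of Bach \cite{Bac17}. Combining exchangeability with the Sherman--Morrison formula follows Mourtada and Rosasco \cite{MR22}. The additional point here is the error at the sample points themselves.

\begin{lemma}\label{lem:approx}
Let $m/3\le n\le m$. Then $\E R_n\preceq\frac8mA^{-1}$. For $f\in L^2_{\rho_X}$, define $\bm a=\bm a(f)\in\R^n$ by $a_i=\ip{\psi_i}{R_nA^{-1/2}f}$, and let $f_{\bm a}=\sum_{i\le n}a_ik_{x_i}$. Then for every $i\le n$,
\[
mt^2\,\E\|\bm a\|_2^2+\E\|f-f_{\bm a}\|^2+\E\big(f(x_i)-f_{\bm a}(x_i)\big)^2\le Ct^2\|A^{-1}f\|^2 .
\]
\end{lemma}

\begin{proof}
{\bf Step 1: The resolvents.} Since $\psi_{j+1}\otimes\psi_{j+1}\preceq\tau\preceq R_j^{-1}$, we have $R_{j+1}\preceq R_j\preceq2R_{j+1}$ and $\zeta:=1+\ip{\psi_{j+1}}{R_j\psi_{j+1}}\in[1,2]$. The Sherman--Morrison formula gives
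\begin{equation}\label{eq:sm}
R_{j+1}=R_j-\zeta^{-1}(R_j\psi_{j+1})\otimes(R_j\psi_{j+1}),\qquad R_j\psi_{j+1}=\zeta R_{j+1}\psi_{j+1}.
\end{equation}
Let $\bar R_j=\E R_j$. We have $\E[R_j\Sigma R_j]\succeq\bar R_j\Sigma\bar R_j$, and $1-Z\preceq(1+Z)^{-1}$ for $Z\succeq0$. Therefore
\[
\bar R_{j+1}\preceq\bar R_j-\tfrac12\bar R_j\Sigma\bar R_j\preceq\big(\bar R_j^{-1}+\tfrac12\Sigma\big)^{-1}.
\]
By induction, $\bar R_n^{-1}\succeq\tau+\frac n2\Sigma\succeq\frac m6(t+\Sigma)\succeq\frac m8A$.

\smallskip\noindent{\bf Step 2: The coefficients and the $L^2$ error.} Put $w=A^{-1/2}f$ and $W=\E\ip{w}{R_nw}\le\frac8m\|A^{-1}f\|^2$. It suffices to bound each of the three terms by $C\tau^2W/m$. For every $j$ we have $\sum_{i\le j}\ip{\psi_i}{R_jw}^2\le\ip{w}{R_jw}$. In particular $\E\|\bm a\|_2^2\le W$, which handles the first term. By \eqref{eq:sm} and exchangeability,
\begin{equation}\label{eq:ej}
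e_j:=\E\ip{\psi_{j+1}}{R_jw}^2\le4\,\E\ip{\psi_{j+1}}{R_{j+1}w}^2\le\frac4{j+1}\E\ip{w}{R_{j+1}w}\le\frac{CW}m
\end{equation}
for $\max\{0,n-2\}\le j\le n$. Let $f^{(j)}=\sum_{i\le j}\ip{\psi_i}{R_jw}k_{x_i}$, so that $f^{(n)}=f_{\bm a}$. In $L^2_{\rho_X}$ we have $f-f^{(j)}=\tau A^{1/2}R_jw$. For $j\in\{n-1,n\}$, the bounds $A\preceq\frac43(\Sigma+t)$ and $R_j^2\preceq R_j/\tau$ give
\begin{equation}\label{eq:l2}
\E\|f-f^{(j)}\|^2\le\tfrac43\tau^2\Big(e_j+\frac1m\E\ip{w}{R_jw}\Big)\le\frac{C\tau^2W}m .
\end{equation}

\smallskip\noindent{\bf Step 3: The error at a sample point.} By symmetry we may take $i=n$. The function $f^{(n-1)}$ is independent of $x_n$, so \eqref{eq:l2} bounds $\E(f(x_n)-f^{(n-1)}(x_n))^2$. It remains to compare $f^{(n)}(x_n)$ with $f^{(n-1)}(x_n)$. Put $c_j=\ip{\psi_j}{R_{n-1}\psi_n}$ for $j<n$. The resolvent identity gives $R_nw=R_{n-1}w-a_nR_{n-1}\psi_n$, and hence
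\[
f^{(n)}(x_n)-f^{(n-1)}(x_n)=a_n\Big\{k(x_n,x_n)-\sum_{j<n}c_jk^0(x_j,x_n)-\sum_{j<n}c_jk^1(x_j,x_n)\Big\}.
\]
Here $|k(x_n,x_n)|\le\tau$. The first sum equals $\ip{(1-\tau R_{n-1})\psi_n}{J\psi_n}$, so it is at most $\tau$ in absolute value. Also $\sum_jc_j^2\le\ip{\psi_n}{R_{n-1}\psi_n}\le1$. Therefore
\[
\E\big(f^{(n)}(x_n)-f^{(n-1)}(x_n)\big)^2\le6\tau^2\,\E a_n^2+3\sum_{j<n}\E\big[a_n^2\,k^1(x_j,x_n)^2\big].
\]
We have $\E a_n^2\le W/n$. The terms of the last sum are equal, so suppose $n\ge2$ and take $j=n-1$. Let $b_i=\ip{\psi_i}{R_{n-2}w}$ for $i\in\{n-1,n\}$. By the Woodbury identity, $(a_{n-1},a_n)^\top=(1+\bm Z)^{-1}(b_{n-1},b_n)^\top$, where $\bm Z=[\ip{\psi_i}{R_{n-2}\psi_l}]_{i,l\in\{n-1,n\}}\succeq0$. Thus $a_{n-1}^2+a_n^2\le b_{n-1}^2+b_n^2$. We use the symmetry between $x_{n-1}$ and $x_n$, and then integrate over $x_{n-1}$ with \eqref{eq:k1}:
\[
\E\big[a_n^2\,k^1(x_{n-1},x_n)^2\big]\le\E\big[b_n^2\,k^1(x_{n-1},x_n)^2\big]\le t\tau\,e_{n-2}.
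\]
So the last sum is at most $\tau^2e_{n-2}$, and \eqref{eq:ej} completes the proof.
\end{proof}

\begin{proposition}\label{prop:hyp}
For a convex Lipschitz loss, a resolved scale $t$, and any $f$ and $\lambda$,
\[
\E V(\bm z,\lambda)-\cE(f)\le C\sqrt t\,\|f\|_{k,\rho}+C\lambda\|f\|_{k,\rho}^2 .
\]
\end{proposition}

\begin{proof}
Evaluate the objective at $\bm a=\bm a(f)$ with $n=m$. By Lemma~\ref{lem:approx},
\[
\E\,\cE_{\bm z}(f_{\bm a})-\cE(f)\le Ct\|A^{-1}f\|\le C\sqrt t\,\|f\|_{k,\rho}.
\]
To bound the penalty, regard $T:f\mapsto\bm a(f)$ as a linear map into the Hilbert space of square-integrable random vectors. Let $\mathcal M$ be multiplication by $|\K|$ on that space. Lemma~\ref{lem:approx} gives $\|TA\|\le C/\sqrt m$. It also gives $\E\|\K\bm a\|_2^2\le2m\|f\|^2+Cmt^2\|A^{-1}f\|^2\le Cm\|f\|^2$, that is, $\|\mathcal MT\|\le C\sqrt m$. The positive operator $A^{1/2}T^*\mathcal MTA^{1/2}$ is similar to $(TA)^*(\mathcal MT)$, so its norm, being its spectral radius, is at most $C$. Hence $\E\,\bm a^\top|\K|\bm a\le C\ip{f}{A^{-1}f}\le C\|f\|_{k,\rho}^2$.
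\end{proof}

\subsection{Estimate Sample Error}

For data-dependent classes, one usually enlarges the class so that it is symmetric in the sample and a ghost sample, see e.g.\ \cite{FGK19}. We symmetrize only half of the sample at a time. The other half supplies a lower bound for the penalty that is unaffected by the symmetrization.

It is convenient to allow a modified diagonal. Given a bounded measurable function $d$ on $X$, let $\bm G$ be the $2m\times2m$ matrix with $G_{ij}=k(x_i,x_j)$ for $i\ne j$ and $G_{ii}=d(x_i)$. Let $\bm g_i\in\R^{2m}$ be its rows and $\K_d$ its upper left $m\times m$ block. With $n=\lfloor m/2\rfloor\ge m/3$, define
\[
Q_\omega(s):=\E\,\bm g_{n+1}^\top\Big(\sum_{i\le n}\bm g_i\bm g_i^\top+s^2\Big)^{-\omega}\bm g_{n+1},\qquad \omega\in\{\tfrac12,1\},\quad s>0 .
\]
The formula $u^{-1/2}=\frac2\pi\int_0^\infty(u+v^2)^{-1}\,\mathrm dv$ gives
\begin{equation}\label{eq:int}
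Q_{1/2}(s)=\frac2\pi\int_0^\infty Q_1\big(\sqrt{s^2+v^2}\big)\,\mathrm dv .
\end{equation}

\begin{proposition}\label{prop:half}
For a Lipschitz loss, $\omega\in\{\frac12,1\}$ and $\mu,s>0$,
\[
\E\sup_{\al\in\R^m}\Big\{\cE(f_{\al})-\frac1m\sum_{i\le m}\ell\big(y_i,(\K_d\al)_i\big)-\mu\,\al^\top(\K_d^2+s^2)^\omega\al\Big\}\le\frac{2Q_\omega(s)}{m\mu}.
\]
\end{proposition}

\begin{proof}
Split $\{1,\dots,m\}$ into two parts of sizes $n$ and $m-n$, and let $I$ be either part. We show that the left side is at most $Q_\omega(s)/(\mu|I|)$ when the average over $i\le m$ is replaced by the average over $I$. Adding these two bounds with weights $|I|/m$ proves the claim.

Choose a set $I'$ of $n$ indices in the other part, and put $\bm H=(\sum_{i\in I'}\bm g_i\bm g_i^\top+s^2)^\omega$. Let $\bm E:\R^m\to\R^{2m}$ append zeros. Since $\bm g_i^\top\bm E\al=(\K_d\al)_i$ for $i\le m$, we have $\bm E^\top\bm H^{1/\omega}\bm E\preceq\K_d^2+s^2$. Moreover $(\bm E^\top\bm H\bm E)^2\preceq\bm E^\top\bm H^2\bm E$, and the square root is operator monotone. So for both values of $\omega$,
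\[
\bm E^\top\bm H\bm E\preceq(\K_d^2+s^2)^\omega .
\]
For $i\in I$, the risk $\cE(f_{\al})$ is the conditional expectation of $\ell(y_{m+i},\bm g_{m+i}^\top\bm E\al)$ given $\bm z$. Apply Jensen's inequality, use the last display, and enlarge the range of $\bm E\al$ to $\R^{2m}$. The quantity to be estimated is then at most
\[
\E\sup_{\bm a\in\R^{2m}}\Big\{\frac1{|I|}\sum_{i\in I}\big[\ell(y_{m+i},\bm g_{m+i}^\top\bm a)-\ell(y_i,\bm g_i^\top\bm a)\big]-\mu\,\bm a^\top\bm H\bm a\Big\}.
\]
Exchanging observations $i$ and $m+i$, for some $i\in I$, conjugates $\bm G$ by a permutation matrix. This permutation fixes $I'$, so it conjugates $\bm H$ in the same way. After the coordinates of $\bm a$ are permuted accordingly, the only change is the sign of the $i$-th bracket. We may therefore multiply the brackets by independent Rademacher signs $\epsilon_i$.

Now split the supremum in two, giving each part half of the penalty. We use the contraction inequality in the form of \cite{MZ03}: for $1$-Lipschitz maps $\varphi_i$ and real functions $u_i$ and $P$ of a parameter,
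\[
\E_\epsilon\sup\Big\{\sum_i\epsilon_i\varphi_i(u_i)-P\Big\}\le\E_\epsilon\sup\Big\{\sum_i\epsilon_iu_i-P\Big\}.
\]
The part that contains the $\bm g_i$ is at most
\[
\E\sup_{\bm a}\Big\{\frac1{|I|}\sum_{i\in I}\epsilon_i\bm g_i^\top\bm a-\frac\mu2\bm a^\top\bm H\bm a\Big\}=\frac1{2\mu|I|^2}\sum_{i\in I}\E\,\bm g_i^\top\bm H^{-1}\bm g_i=\frac{Q_\omega(s)}{2\mu|I|},
\]
by exchangeability. The part that contains the $\bm g_{m+i}$ has the same bound.
\end{proof}

We estimate $Q_\omega$ in two ways. The first rests on a deterministic inequality for leave-one-out leverages. These can be much larger than ordinary leverages, and a factorization controls the excess.

\begin{lemma}\label{lem:loo}
Let $\bm B=\bm U\bm V^\top$ have rows $\bm b_i$, and let the rows of $\bm U$ have norm at most $1$. Put $q_i=\bm b_i^\top(\sum_{j\ne i}\bm b_j\bm b_j^\top+s^2)^{-1}\bm b_i$. Then
\[
\sum_iq_i\le2\tr\big[\bm B^\top\bm B(\bm B^\top\bm B+s^2)^{-1}\big]+s^{-2}\|\bm V\|_F^2 .
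\]
\end{lemma}

\begin{proof}
By the Sherman--Morrison formula, the trace equals $\sum_ih_i$ with $h_i=q_i/(1+q_i)$. Let $S=\{i:q_i>1\}$. Outside $S$ we have $q_i\le2h_i$, and on $S$ we have $1\le2h_i$. So it suffices to show that $\sum_{i\in S}q_i\le|S|+s^{-2}\|\bm V\|_F^2$.

Let $\bm U_S$ consist of the rows indexed by $S$, and put $\bm P=(1+\bm U_S\bm U_S^\top)^{-1}$. Then $\bm P^2\preceq\bm P$ and $P_{ii}\ge1/(\bm P^{-1})_{ii}\ge\frac12$. The vector $\bm c^{(i)}=\bm P\bm e_i/P_{ii}$ has $i$-th entry $1$, and $\|\bm c^{(i)}\|_2^2\le1/P_{ii}\le2$. Using the negatives of its other entries in \eqref{eq:ridge}, we obtain
\[
q_i\le1+s^{-2}\|\bm V\bm U_S^\top\bm c^{(i)}\|_2^2\le1+4s^{-2}\|\bm V\bm U_S^\top\bm P\bm e_i\|_2^2 .
\]
Sum over $i\in S$ and use $\|\bm U_S^\top\bm P\|_2\le\sup_{u\ge0}u/(1+u^2)=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen} i)]
Take $d(x)=k(x,x)$, and let $\bm B$ consist of the first $n+1$ rows of $\bm G$. By Proposition~\ref{prop:gamma} iv), $\bm B$ has a factorization as in Lemma~\ref{lem:loo} with $\|\bm V\|_F^2\le72m\gamma_m^2\le144(n+1)\gamma_m^2$. In particular $\|\bm B\|_{\tr}\le\|\bm U\|_F\|\bm V\|_F\le12(n+1)\gamma_m$. By exchangeability, $\E q_i=Q_1(s)$ for each $i$. If $\varsigma_j$ are the singular values of $\bm B$, the lemma gives
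\[
Q_1(s)\le\frac2{n+1}\,\E\sum_j\frac{\varsigma_j^2}{\varsigma_j^2+s^2}+\frac{144\gamma_m^2}{s^2}.
\]
By \eqref{eq:int},
\[
Q_{1/2}(s)\le\frac2{n+1}\,\E\|\bm B\|_{\tr}+\frac{144\gamma_m^2}s\le24\gamma_m+\frac{144\gamma_m^2}s .
\]
Thus $Q_{1/2}(12\gamma_m)\le36\gamma_m$. Since $(\K^2+s^2)^{1/2}\preceq|\K|+s$, Proposition~\ref{prop:half} with $\mu=\lambda$ proves \eqref{eq:unif}. For a convex loss, Proposition~\ref{prop:sol} gives $12\gamma_m\lambda\|\al_{\bm z,\lambda}\|_2^2\le3\gamma_m/(m\lambda)$, and the bound on $\Delta_\rho$ follows.
\end{proof}

The second estimate depends on the distribution. Write $d_t(x):=k^0(x,x)=\ip{\psi_x}{J\psi_x}$ for the diagonal of $k^0$ at scale $t$.

\begin{lemma}\label{lem:Q}
Let $t$ be resolved and $\tau=mt$.\\
i) If $|d|\le\tau$ almost everywhere, then $Q_1(\tau)\le C\cN(t)/m+3\|d-d_t\|^2/\tau^2$.\\
ii) If $d(x)=k(x,x)$, then $Q_{1/2}(\tau)\le C\tau$.
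\end{lemma}

\begin{proof}
i) Write $x=x_{n+1}$. Conditionally on $x$, apply Lemma~\ref{lem:approx} to $f=k_x$. The weights are $c_i=\ip{\psi_i}{R_n\psi_x}$, and we recall that $\E\|A^{-1}k_x\|^2=\cN(t)$. We have
\begin{equation}\label{eq:c}
\|\bm c\|_2^2\le\ip{\psi_x}{R_n\psi_x}\le1,\qquad \E\ip{\psi_x}{R_n\psi_x}\le8\cN(t)/m .
\end{equation}
By \eqref{eq:ridge}, $Q_1(\tau)\le\E\|\bm c\|_2^2+\tau^{-2}\E\|\bm\eta\|_2^2$, where $\bm\eta=\bm g_{n+1}-\sum_{i\le n}c_i\bm g_i$. For $j\ne n+1$,
\[
\eta_j=(k_x-f_{\bm c})(x_j)+\mathbf 1_{j\le n}\,c_j\big(k(x_j,x_j)-d(x_j)\big).
\]
By Lemma~\ref{lem:approx} and \eqref{eq:c}, these coordinates contribute at most $Cmt^2\cN(t)=C\tau^2\cN(t)/m$ to $\E\|\bm\eta\|_2^2$. The remaining coordinate is
\[
\eta_{n+1}=(d-d_t)(x)+\tau\ip{R_n\psi_x}{J\psi_x}-\sum_{i\le n}c_ik^1(x_i,x).
\]
The square of the middle term is at most $\tau^3\|R_n\psi_x\|^2\le\tau^2\ip{\psi_x}{R_n\psi_x}$. The square of the last term is at most $\sum_{i\le n}k^1(x_i,x)^2$, whose expectation is $nt^2\cN(t)$ by \eqref{eq:k1}. Together with \eqref{eq:c}, this proves i).

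ii) Every $t'\ge t$ is resolved, and $|d_{t'}(x)|\le\ip{k_x}{(|L|+t')^{-1}k_x}\le\tau$. Applying i) at scale $t'$ gives
\[
Q_1(mt')\le\frac Cm\sum_j\frac{\sigma_j^2}{\sigma_j^2+t'^2}+\frac{12\tau^2}{(mt')^2}.
\]
By \eqref{eq:int}, $Q_{1/2}(\tau)\le C\sum_j\sigma_j^2(\sigma_j^2+t^2)^{-1/2}+12\tau\le C\,\E\|\psi_x\|^2+12\tau\le C\tau$.
\end{proof}

\subsection{Derive Learning Rates}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
i) Insert Theorem~\ref{thm:gen} i) and Proposition~\ref{prop:hyp}, with $t=\kappa/\sqrt m$, into \eqref{eq:dec}. This gives $\limsup_m\E\,\cE(f_{\bm z,\lambda_m})\le\cE(f)$ whenever $\|f\|_{k,\rho}<\infty$. Such functions are dense in $\overline{\ran L}$, and $\cE$ is continuous on $L^2_{\rho_X}$. Conversely, if $\Pi$ projects onto $\ker L$, then $\E\|\Pi k_x\|^2=\tr(\Pi L^2)=0$. So almost surely every $f_{\al}$ lies in $\overline{\ran L}$. If $L$ is injective, this space is $L^2_{\rho_X}$. The infimum is then $\cE^*$, because $\cE(f\mathbf 1_{|f|\le N})\to\cE(f)$ as $N\to\infty$ for every $f$ of finite risk.

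ii) Let $\tau=mt$. Propositions~\ref{prop:sol} and~\ref{prop:half} and Lemma~\ref{lem:Q} ii) give
\[
\Delta_\rho(m,\lambda)\le\lambda\tau\,\E\|\al_{\bm z,\lambda}\|_2^2+\frac{2Q_{1/2}(\tau)}{m\lambda}\le\frac{Ct}\lambda .
\]
Combine this with Proposition~\ref{prop:hyp} and $2\sqrt t\|f\|_{k,\rho}\le t/\lambda+\lambda\|f\|_{k,\rho}^2$, and take the infimum over $f$ in \eqref{eq:dec}. The rate follows from \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We use Lemma~\ref{lem:approx} with $t=\lambda$, $\tau=m\lambda$ and $n=m$. Put $B=\lambda\|A^{-1}f_\rho\|$, $\bm f=[f_\rho(x_i)]_i$, $\bm\xi=\bm y-\bm f$ and $\bm F=\sgn(\K)(|\K|+\tau)^{-1}$. With $\bm a=\bm a(f_\rho)$ and $\bm\delta=\bm F\bm f-\bm a$, we have $\al_{\bm z,\lambda}=\bm a+\bm F\bm\xi+\bm\delta$. Since $|f_\rho|\le M$,
\[
|\pi_M(\fz)-f_\rho|\le|f_{\bm a}-f_\rho|+|f_{\bm F\bm\xi}|+\min\{|f_{\bm\delta}|,2M\}.
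\]
The first term has mean square at most $CB^2$, by Lemma~\ref{lem:approx}.

For the second term, let $x$ be a new input, $\bm k=[k(x_i,x)]_i$ and $\bm c=\bm a(k_x)$. Given the inputs, the $\xi_i$ are independent and centered, with variance at most $M^2$. By $\bm F^2\preceq(\K^2+\tau^2)^{-1}$, \eqref{eq:ridge} and Lemma~\ref{lem:approx},
\[
\E\|f_{\bm F\bm\xi}\|^2\le M^2\,\E\big\{\|\bm c\|_2^2+\tau^{-2}\|\bm k-\K\bm c\|_2^2\big\}\le CM^2\cN(\lambda)/m .
\]

For the third term, $(|\K|+\tau)\bm\delta=\sgn(\K)(\bm f-\K\bm a)-\tau\bm a$. Lemma~\ref{lem:approx} thus gives $\E\|(|\K|+\tau)\bm\delta\|_2^2\le CmB^2$. Choose the diagonal $d=d_\lambda$. Then $\|\K_d-\K\|_2\le2\tau$, and so $\E\,\bm\delta^\top(\K_d^2+\tau^2)\bm\delta\le CmB^2$. Apply Proposition~\ref{prop:half} to the Lipschitz loss $\ell(y,u)=\min\{u^2,4M^2\}/(4M)$, with $\omega=1$, $s=\tau$ and $\mu=1/(4Mm)$. With Lemma~\ref{lem:Q} i), this yields
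\[
\E\int\min\{f_{\bm\delta}^2,4M^2\}\,\mathrm d\rho_X\le\frac2m\,\E\,\bm\delta^\top(\K_d^2+\tau^2)\bm\delta+32M^2Q_1(\tau)\le CB^2+\frac{CM^2\cN(\lambda)}m .
\]
This proves \eqref{eq:ls}. The stated $\lambda$ is resolved by \eqref{eq:scale}. Assumption~\ref{ass:ls} bounds the right side of \eqref{eq:ls} by $C(C_1^2\lambda^{2r}+C_2M^2\lambda^{-p}/m)$, which gives the rate.
\end{proof}

\section{Examples}\label{sec:ex}

The slower rates are not confined to artificial kernels. They come from a degeneracy that PD kernels cannot have: a combination of kernel functions may vanish at all of its centers without vanishing everywhere. We will use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
f=Lg\quad\Longrightarrow\quad\big\||L|^{-r}f\big\|\le\|f\|^{1-r}\|g\|^r,\qquad 0<r\le1 .
\end{equation}

\begin{proposition}\label{prop:deg}
Suppose that $h=\sum_{i=1}^Nc_ik_{v_i}$ vanishes at the distinct points $v_1,\dots,v_N$, and that $h(v_0)\ne0$. Let $\rho_X$ give mass $1/m$ to $v_0$ and equal masses to $v_1,\dots,v_N$. Let $y=b\,k(v_0,x)$ with $0<b\le1/(2\kappa)$. Then $\||L|^{-r}f_\rho\|\le b\kappa^{1-r}m^{r/2}$, and every kernel expansion satisfies $\E\|\pi_1(\hat f)-f_\rho\|^2\ge c\,b^2$, where $c>0$ does not depend on $m$ or $b$.
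\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:holder} and $f_\rho=L(bm\mathbf 1_{\{v_0\}})$. With probability $(1-1/m)^m\ge\frac14$, the sample misses $v_0$. In that case $\sum_ic_if_{\al}(v_i)=\sum_j\alpha_jh(x_j)=0$ for every $\al$, whereas $\sum_ic_if_\rho(v_i)=b\,h(v_0)$. So at some $v_i$ the error is at least $b|h(v_0)|/\sum_l|c_l|$. This number and $|f_\rho|$ are both at most $\frac12$, so the bound survives the projection. Each $v_i$ has mass at least $1/(2N)$.
\end{proof}

The Delta-Gauss kernel and the \textit{log} kernel $-\log(1+\|x-x'\|_2)$ vanish on the diagonal, so the hypothesis holds with $N=1$. It also holds for every continuous, compactly supported, translation-invariant indefinite kernel on a Euclidean space, such as the \textit{TL1} kernel in dimension at least two. To see this, we may assume $k(x,x)\ne0$. Dilate a finite set whose kernel matrix is indefinite. The matrix eventually becomes a multiple of the identity, so it is singular at some intermediate dilation. A null vector gives $h$, and the Fourier transform shows that $h\not\equiv0$.

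For each of these kernels, the choice $b=m^{-r/2}/(2\kappa)$ keeps the constants in Assumption~\ref{ass:ls} bounded, for every $p$, and gives the lower bound $m^{-r}$. The choice $b=1/(2\kappa)$ gives one fixed target, which belongs to any RKKS of $k$, and a constant error for every $m$. Hence no kernel expansion has a rate that is uniform in $\rho_X$ over a ball of the Hilbert space associated with the RKKS. In particular, the rate stated in \cite{LSH20} for that norm cannot hold with a constant independent of $\rho_X$. This is why we measure regularity by $|L|$.

Finally, a bounded positive decomposition does not imply $\theta=1$, even for a fixed distribution. Take disjoint pairs $\{v_j,v_j'\}$ with $k(v_j,v_j')=k(v_j',v_j)=1/j$ and all other values zero, so that $\gamma_m\le1$. Give the two points masses $w_j$ and $w_j/j^4$. The $j$-th pair contributes the eigenvalues $\pm w_j/j^3$, and $\sum_l|\sigma_l|\phi_l(v_j')^2=j$.

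\section{Conclusion}\label{sec:con}

Two different quantities govern learning with an indefinite kernel. The decomposition constant determines the worst-case generalization error of the \Krein{} SVM, and it stays bounded exactly when the kernel has a bounded positive decomposition. The smallest resolved scale governs the learning rates. It is of order $1/m$ for Mercer kernels, and can be of order $1/\sqrt m$ even in RKKS. Our bounds hold in expectation, for machines without offset, and the rates use a tuned $\lambda$. We have not addressed faster classification rates under noise conditions, and Theorem~\ref{thm:low} i) concerns the hinge risk rather than the misclassification rate.

\appendix

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

Decompositions on $F$ correspond to matrices $\bm P\succeq\pm\K_F$, through $\K_\pm=(\bm P\pm\K_F)/2$. Thus $\gamma(F)=\inf_{\bm P}\max_iP_{ii}$. Feature maps $\varphi_\pm$ of $k_\pm$ give a factorization
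\begin{equation}\label{eq:fac}
k(x,x')=\big(\varphi_+(x),\varphi_-(x)\big)\cdot\big(\varphi_+(x'),-\varphi_-(x')\big)
\end{equation}
by vectors of squared norm at most $\max_iP_{ii}$. The infimum is attained, by compactness.

i) The lower bound follows from \eqref{eq:fac}. For the upper bound take $\bm P=|\K_F|$, so that $P_{ii}^2\le(\K_F^2)_{ii}\le m\kappa^2$. If $k$ is PD, take $\bm P=\K_F$.

ii) Necessity follows by restriction. Suppose $\gamma=\sup_m\gamma_m<\infty$. For finite $F$, consider the pairs of functions $X\times X\to[-\gamma,\gamma]$ that restrict to a positive decomposition of $k$ on $F$. These sets are closed in the product topology and have the finite intersection property. By Tychonoff's theorem they have a common element.

iii) By the minimax theorem, there is a probability vector $w$ with $\gamma(F)=\inf_{\bm P}\sum_iw_iP_{ii}$. Let $\nu$ be the average of $w$ and the uniform distribution. The matrix $\bm P=\bm W^{-1/2}|\bm W^{1/2}\K_F\bm W^{1/2}|\bm W^{-1/2}$ is feasible. Hence $\gamma(F)\le2\sum_i\nu_iP_{ii}=2\|\bm W^{1/2}\K_F\bm W^{1/2}\|_{\tr}$.

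iv) Partition the indices into six groups of size at most $\lfloor m/2\rfloor$. For each ordered pair of groups, factor the corresponding block by \eqref{eq:fac}, with squared norms at most $\gamma_m$. Place these factorizations in mutually orthogonal spaces. For each row, add its six vectors, and do the same for each column. This factors the whole matrix by vectors of squared norm at most $6\gamma_m$, and rescaling gives the claim. \qed

\section{Proof of Theorem~\ref{thm:gen} ii) and Corollary~\ref{cor:iff}}

{\bf Step 1: Random labels.} Let $y_i=M\epsilon_i$, with Rademacher signs independent of the inputs. Take $M=1$ for the hinge loss and $M=\kappa/(2\lambda)$ for the absolute loss. Then $\cE(f)\ge M$ for every $f$, and $V(\bm z,\lambda)\le M$. Also $\ell(y_i,u)=M-\epsilon_iu$ for $|u|\le M$.

Consider $\al=\sgn(\K)\bm\epsilon/(2m\lambda)$, so that $\K\al=|\K|\bm\epsilon/(2m\lambda)$. Let $\Omega$ be the event that all entries of $\K\al$ lie in $[-M,M]$. On $\Omega$ the objective at $\al$ equals $M-\bm\epsilon^\top|\K|\bm\epsilon/(4m^2\lambda)$. Hence
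\[
\Delta_\rho(m,\lambda)\ge\frac{\E[\mathbf 1_\Omega\,\bm\epsilon^\top|\K|\bm\epsilon]}{4m^2\lambda}.
\]
The rows of $|\K|$ have norm at most $\kappa\sqrt m$. So $\Omega$ is certain for the absolute loss, and also for the hinge loss when $\lambda\ge\kappa/2$. For the hinge loss and $\lambda$ as in the theorem, Hoeffding's inequality gives $\mathbb P_\epsilon(\Omega^c)\le2m\exp(-2m\lambda^2/\kappa^2)\le\frac1{12}$. Given the inputs, $\bm\epsilon^\top|\K|\bm\epsilon$ has mean $\|\K\|_{\tr}$ and second moment at most $3\|\K\|_{\tr}^2$. By the Cauchy--Schwarz inequality, in all these cases
\begin{equation}\label{eq:lowtr}
\Delta_\rho(m,\lambda)\ge\frac{\E\|\K\|_{\tr}}{8m^2\lambda}.
\end{equation}

\noindent{\bf Step 2: Choice of the marginal.} Let $|F|\le m$, and take $\rho_X=\nu$ from Proposition~\ref{prop:gamma} iii). Split the sample into two parts of size at least $m/3$. Let $\bm D_1,\bm D_2$ be the diagonal matrices that count how often each point of $F$ occurs in each part. The block of $\K$ between the two parts has the same nonzero singular values as $\bm D_1^{1/2}\K_F\bm D_2^{1/2}$. By independence and Jensen's inequality,
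\[
\E\|\K\|_{\tr}\ge\big\|(\E\bm D_1^{1/2})\,\K_F\,(\E\bm D_2^{1/2})\big\|_{\tr}.
\]
The count $N$ of a point $x$ is binomial with mean $\mu\ge m\nu(x)/3\ge\frac16$. H\"older's inequality gives
\[
\E\sqrt N\ge\frac{\mu^{3/2}}{(\E N^2)^{1/2}}\ge\frac\mu{\sqrt{1+\mu}}\ge\sqrt{\frac\mu7}\ge\sqrt{\frac{m\nu(x)}{21}}.
\]
Multiplication by contractions does not increase the trace norm. Hence $\E\|\K\|_{\tr}\ge\frac m{21}\|\bm W^{1/2}\K_F\bm W^{1/2}\|_{\tr}\ge m\gamma(F)/42$. By \eqref{eq:lowtr}, $\Delta_\rho(m,\lambda)\ge\gamma(F)/(336m\lambda)$. Taking the supremum over $F$ proves Theorem~\ref{thm:gen} ii).

\smallskip\noindent{\bf Step 3: The corollary.} Theorem~\ref{thm:gen} i) and Proposition~\ref{prop:gamma} ii) show that a) implies b), and b) clearly implies c). Suppose that a) fails. By Proposition~\ref{prop:gamma} ii) and iii), there are finite sets $F_j$ and probability vectors $\nu_j$ with $\|\bm W_j^{1/2}\K_{F_j}\bm W_j^{1/2}\|_{\tr}\ge4^j$. Let $\rho_X=\sum_{j\ge1}2^{-j}\nu_j$. The empirical frequency of each $x\in F_j$ converges almost surely to a limit that is at least $2^{-j}\nu_j(x)$. Restricting $\K$ to the sample points in $F_j$, we get $\liminf_m\|\K\|_{\tr}/m\ge2^j$ for every $j$. By Fatou's lemma and \eqref{eq:lowtr}, random labels give $m\Delta_\rho(m,\kappa)\to\infty$. So c) fails. \qed

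\section{Proof of Theorem~\ref{thm:low}}

For i) and ii), let $X=\{1,2,3\}$. Give mass $1/m$ to the point $3$, and equal masses, which are at least $\frac14$, to the other two. Put $t=m^{-1/\theta}$ and $a=t\sqrt m\le1$. For $c\in[0,1]$, define
\[
u=(1,1,0),\quad v=(1,-1,0),\quad e=(0,0,1),\quad h=u-cv,\qquad k=h\otimes h+a(v\otimes e+e\otimes v).
\]
Then $\kappa\le4$. Taking $k_-=\frac a2(v-e)\otimes(v-e)$ shows that $\gamma(X)\le5$.

At an atom $x$ of mass $w$ we have $\sum_jw\phi_j(x)^2\le1$. Jensen's inequality then gives
\[
\sum_j|\sigma_j|^\theta\phi_j(x)^2\le w^{-1}\big(w\|k_x\|^2\big)^{\theta/2}.
\]
This is at most $mt^\theta=1$ at $x=3$, and at most $4\cdot4^\theta$ at the other points. So Assumption~\ref{ass:emb} holds with $\kappa_\theta=16$. Also $\cN(\lambda)\le3(4/\lambda)^p\le48\lambda^{-p}$. Since $Lu=(1-1/m)h$ and $Le=(a/m)v$, \eqref{eq:holder} gives
\[
\|h\|_{k,\rho}^2\le4,\qquad \|v\|_{k,\rho}^2\le1/t,\qquad \big\||L|^{-r}v\big\|\le t^{-r}.
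\]
With probability at least $\frac14$ the sample misses the point $3$. Every kernel expansion then equals $bh$ on $\{1,2\}$, for some $b\in\R$.

i) Take $c=t^{\beta/(1+\beta)}$. Let $\mathbb P(y=1\mid x)$ be $\frac34$ on $\{1,2\}$ and $\frac12$ at $3$. Then $u=h+cv$ minimizes the hinge risk. The trial functions $h$ and $u$ give
\[
D(\lambda)\le8\lambda+\min\{c,\,2\lambda c^2/t\}\le8\lambda+2c^{1+\beta}t^{-\beta}\lambda^\beta=8\lambda+2\lambda^\beta .
\]
Since also $D(\lambda)\le1$, Assumption~\ref{ass:reg} holds with $C_0=10$. At $x\in\{1,2\}$ the conditional excess risk of $f$ is at least $|f(x)-1|/4$. For every $b$,
\[
2c=\big|(1+c)\{b(1-c)-1\}-(1-c)\{b(1+c)-1\}\big|\le2|bh(1)-1|+2|bh(2)-1| .
\]
So the excess risk is at least $c/16$ with probability at least $\frac14$.

ii) Take $c=0$ and $y=t^rv(x)$, so that $C_1=1$. If the sample misses the point $3$, then $\pi_1(\hat f)$ is constant on $\{1,2\}$. Its squared error is then at least $(1-1/m)t^{2r}\ge t^{2r}/2$.

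iii) Let $N$ be the smallest power of two with $N^{1+2r/p}\ge m$, and let $\rho_X$ be uniform on $N$ points. Put $\sigma=N^{-1/p}$, and let $k$ be $\sigma\sqrt N$ times a symmetric Hadamard matrix. Then $\kappa\le1$ and $|L|=\sigma$. Hence $\sum_j|\sigma_j|^\theta\phi_j(x)^2=N\sigma^\theta\le1$ and $\cN(\lambda)\le N(\sigma/\lambda)^p=\lambda^{-p}$. Moreover $\gamma(X)\le N\sigma$, which is at most $1$ when $p\le1$, as needed for the second row of Table~\ref{tab}.

For $\bm\xi\in\{\pm1\}^N$, let $y\in\{\pm1\}$ have conditional mean $f_\rho(x)=\sigma^r\xi_x/2$, so that $C_1\le1$. If two sign vectors differ in one entry, the Kullback--Leibler divergence between the laws of the sample is at most $m\sigma^{2r}/N\le1$. Under this condition, Assouad's lemma \cite[Theorem 2.12]{Tsy09} states that every estimator of $\bm\xi$ has worst-case expected Hamming error at least $c'N$, for an absolute constant $c'>0$. Apply it to the signs of $\hat f$. Each wrong sign contributes at least $\sigma^{2r}/(4N)$ to $\|\hat f-f_\rho\|^2$. The worst-case risk is therefore at least $c'\sigma^{2r}/4\ge c_{r,p}m^{-2r/(2r+p)}$. \qed

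\end{document}
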